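# When do the replica symmetric equations of high dimensional GLM regression hold? A necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massa, Jonker and Coolen derived replica symmetric (RS) equations for covariantly penalized estimators in generalized linear models with $p/n$ fixed. Such equations are known to be correct for convex objectives, and for non-convex ones when the replicon inequality holds. We prove that this inequality is also necessary. For smooth likelihoods of bounded curvature, with nuisance parameters and no convexity in any variable, the RS value of the optimum is correct if and only if some minimizer of the RS energy satisfies it. Otherwise the true optimum is strictly worse, no parameter vector with the predicted overlaps has the predicted distribution of linear predictors, and the predicted length of the estimator is wrong on a set of penalties of positive measure. This happens in correctly specified Student regression when $p/n>8/9$ and the penalty is weak.

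## 1. Introduction

### 1.1 Setting and motivation

Consider $n$ independent observations with covariates $\mathbf X_i\sim\mathcal N(0,\mathbf A_0)$ in $\mathbb R^p$ and responses $T_i\sim p(\cdot\,|\,\mathbf X_i\cdot\beta_0,\sigma_0)$, where $\sigma_0$ collects the nuisance parameters. The ratio $\zeta=p/n$ is fixed and $n\to\infty$. The estimator studied in [1] minimizes

$$
L_n(\beta,\sigma)=\frac1n\sum_{i=1}^n\ell(T_i,\mathbf X_i\cdot\beta,\sigma)+\frac\lambda2\,\beta\cdot\mathbf A_0\beta,
\qquad
\ell(T,y,\sigma)=-\log p(T|y,\sigma)+\tfrac12\zeta\tau' y^2 .
\tag{1}
$$

Here $\lambda=\zeta\eta'$, and $\eta',\tau'\ge0$ are the strengths of the oracle and empirical penalties.

Result 1 of [1] states that the overlaps of this estimator and its nuisance component concentrate around a solution of the RS equations. It is asserted for arbitrary generalized linear models (GLMs), under regularity conditions that are not specified. Its derivation assumes that the cavity fields are Gaussian and that the overlaps are self-averaging. The equations are then used to tune the penalty and remove bias, so it matters for which models they are true.

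### 1.2 Non-convex likelihoods

Many GLMs are not log-concave. Examples are regression with heavy-tailed errors, mixture errors, and binary responses with label noise. For these models statistical physics proposes a test, the replicon or de Almeida–Thouless inequality [2, 3]. Replica symmetry is expected to hold when the test is passed and to break when it is failed. A discontinuous proximal map counts as a failure [4].

The second expectation cannot be proved by checking that the predicted state is not a local minimum. We shall see that, when the test fails, the limiting spectrum of the Hessian at the predicted state is strictly positive. The state is locally consistent, and one has to show that it does not occur.

### 1.3 Previous work

For convex objectives, equations of RS type have been established in many settings [5, 6, 7], including some with nuisance parameters [8, 9].

The closest earlier result is that of Vilucchio, Dandi, Gerbelot and Krzakala [10]. They prove that the replicon inequality is *sufficient* for non-convex GLMs, by matching Gordon's lower bound with an upper bound from approximate message passing (AMP). The convergence argument for AMP goes back to Bolthausen [11]. Our sufficiency proof follows their strategy, and is included to obtain the precise form needed here. Montanari and Zhou [12] use the same two tools to give outer and inner bounds on the distributions attainable by projections of Gaussian data. AMP with discontinuous proximal maps is analysed in [13].

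A second line of work counts stationary points with the Kac–Rice formula [14, 15, 16, 17]. In particular, Montanari and Saeed [16] obtain sufficient conditions for a sharp description of non-convex estimators.

Less is known about *necessity*. For the Sherrington–Kirkpatrick model it was proved by Toninelli [18], using Guerra's symmetry breaking bound. For the negative spherical perceptron, Stojnic's refinement of Gordon's inequality [19] rules out the RS value in part of the unstable region. We know of no earlier proof that the RS description of a GLM estimator fails throughout the unstable region.

Our proof needs no symmetry breaking formula. It combines a rigidity property of Gordon's bound with a first moment estimate of the type in [14, 15]. We integrate over approximate stationary points, an idea related to [20]. The two roots of the susceptibility equation that drive the argument are familiar from Plefka's analysis of the TAP equations [21].

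### 1.4 Aim and structure of the paper

Our aim is to replace the unspecified conditions in Result 1 of [1] by a criterion that is both necessary and sufficient. Section 2 states the results. Section 3 applies them to log-concave models and to Student regression, and Section 4 discusses their scope. The proofs are in the appendices. The main new step is Appendix D.

## 2. The covariantly penalized estimator without convexity

### 2.1 Overlaps and assumptions

Both penalties are covariant, so we may take $\mathbf A_0=I$ and $\beta_0=(S,0,\dots,0)$, with $S>0$ fixed. Write $\mathbf X_i=(Z_i,G_i)$, and let $G$ be the $n\times m$ matrix with rows $G_i$, where $m=p-1$. The pairs $\omega_i=(T_i,Z_i)$ are i.i.d. and independent of $G$. Nothing else about the law of the responses is used, so the model may be misspecified.

Decompose $\beta=(w,vb)$, with $v\ge0$ and $b$ a unit vector in $\mathbb R^m$, and put $\theta=(w,v,\sigma)$. We minimize (1) over $|\beta|\le R$ and $\sigma\in\Sigma$, where $\Sigma\subset\mathbb R^d$ is compact and convex. Let $\Theta$ be the corresponding compact set of values of $\theta$. We denote the minimum by $e_n$. For any measurable choice of global minimizer $(\hat\beta_n,\hat\sigma_n)$, the value of $\theta$ is

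$$
\theta_n=(SK_n,V_n,\hat\sigma_n),
$$

where $K_n$ and $V_n$ are the generalized overlaps of [1].

We make two assumptions.

**(A1)** The response lies in a closed subset of $\mathbb R$. The loss is bounded below, and $\ell,\partial_y\ell,\partial_y^2\ell,\nabla_\sigma\ell$ are jointly continuous. For some continuous $Y\ge1$ with $\mathbb E\,Y(T)<\infty$,

$$
|\partial_y^2\ell|\le C,\qquad |\ell|+|\partial_y\ell|^2+|\nabla_\sigma\ell|\le C\,(Y(T)+y^2).
$$

**(A2)** Either $\eta'>0$, or else $\zeta<1$ and each function $\ell(T,\cdot,\sigma)$ has at most one global minimizer.

The second assumption excludes the interpolating regime, in which the parameter $u$ below is infinite.

### 2.2 The RS energy and its stability

Let $Q\sim\mathcal N(0,1)$ be independent of $(T,Z)$, and put $x=wZ+vQ$. For $u>0$ define

$$
\xi=\operatorname*{arg\,min}_y\Big\{\ell(T,y,\sigma)+\frac{(y-x)^2}{2u^2}\Big\}.
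$$

For each $T$, the minimizer is nondecreasing in $x$ and is unique except at countably many $x$. The RS equations are

$$
\mathbb E(\xi-x)^2=\zeta v^2, \tag{RS1}
$$

$$
\mathbb E[Q\xi]=v(1-\zeta+\lambda u^2), \tag{RS2}
$$

$$
\mathbb E[Z\xi]=w(1+\lambda u^2), \tag{RS3}
$$

$$
\mathbb E\,\nabla_\sigma\ell(T,\xi,\sigma)=0. \tag{RS4}
$$

These are the equations of [1] before Gaussian integration by parts. In this form they remain meaningful when $\xi$ has jumps. The cavity argument also predicts that the empirical law of $(T_i,Z_i,\mathbf X_i\cdot\hat\beta_n)$ tends to the law of $(T,Z,\xi)$, which we call the *cavity law*.

The equations are the stationarity conditions of

$$
\mathcal F(\theta,r)=\mathbb E\min_y\Big\{\ell(T,y,\sigma)+\frac r2(y-x)^2\Big\}-\frac{\zeta rv^2}{2}+\frac\lambda2(w^2+v^2),
\qquad r=u^{-2}.
$$

Define the RS energy and its minimum by

$$
\mathcal E(\theta)=\sup_{r>0}\mathcal F(\theta,r),\qquad e_{\rm RS}=\min_{\theta\in\Theta}\mathcal E(\theta).
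$$

Appendix A shows that the minimum is attained, and that at a minimizer with $v>0$ exactly one $u$ solves (RS1). Minimizers in the interior of $\Theta$ solve all four equations.

If $\eta'>0$, a sufficiently large $R$ is no restriction. It contains all minimizers of $\mathcal E$ in its interior and, with probability tending to one, all unconstrained minimizers in $\beta$ of $L_n$. The same holds if $\tau'>0$, $\zeta<1$ and $-\log p$ is bounded below.

For a solution $(\theta,u)$ of (RS1) with $v>0$, the replicon parameter is

$$
\Gamma=\frac1\zeta\,\mathbb E\big[(\partial_x\xi-1)^2\big]
=\frac1\zeta\,\mathbb E\bigg[\Big(\frac{u^2\,\partial_y^2\ell(T,\xi,\sigma)}{1+u^2\,\partial_y^2\ell(T,\xi,\sigma)}\Big)^2\bigg].
\tag{2}
$$

We set $\Gamma=\infty$ unless $x\mapsto\xi$ is locally absolutely continuous for almost every $T$. The solution is **stable** if $\Gamma\le1$. Minimizers with $v=0$ are counted as stable. Let $\mathcal M_{\rm s}$ be the set of stable minimizers of $\mathcal E$.

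### 2.3 The estimator in the high dimensional limit

We write "w.h.p." for "with probability tending to one". The bounded Lipschitz distance between probability laws is denoted by $\mathsf d$.

**Result 1 (Exact range of validity of the RS equations).** *Assume (A1) and (A2).*

*(i) If $\mathcal M_{\rm s}\neq\emptyset$, then $e_n\to e_{\rm RS}$ and $\operatorname{dist}(\theta_n,\mathcal M_{\rm s})\to0$ in probability. If $\mathcal M_{\rm s}=\{\theta_\star\}$ with $v_\star>0$, then*

$$
(K_n,V_n,\hat\sigma_n)\to(w_\star/S,\,v_\star,\,\sigma_\star),
$$

*and the empirical law of $(T_i,Z_i,\mathbf X_i\cdot\hat\beta_n)$ tends to the cavity law, in probability.*

*(ii) If $\mathcal M_{\rm s}=\emptyset$, there is $\delta>0$ such that w.h.p.*

$$
e_n\ge e_{\rm RS}+\delta .
$$

*(iii) Let $(\theta,u)$ be any solution of (RS1) with $v>0$, whether or not it minimizes $\mathcal E$. Call $\beta\in\mathbb R^p$ a $\delta$-realization if its overlaps are within $\delta$ of $(w,v)$ and the empirical law of $(T_i,Z_i,\mathbf X_i\cdot\beta)$ is within $\mathsf d$-distance $\delta$ of the cavity law. If $\Gamma\le1$, then for every $\delta>0$ a $\delta$-realization exists w.h.p. If $\Gamma>1$, then for some $\delta>0$ there is w.h.p. none.*

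Thus $e_n\to e_{\rm RS}$ if and only if a stable minimizer exists. The borderline case $\Gamma=1$ is on the valid side. Part (iii) shows that an unstable solution cannot be rescued by using a local minimizer or a different algorithm.

The failure also affects the overlaps. Put

$$
q_n=\hat\beta_n\cdot\mathbf A_0\hat\beta_n=S^2K_n^2+V_n^2 .
$$

For all but countably many $\eta'$, the quantity $w^2+v^2$ has a single value $q_{\rm RS}(\eta')$ on the set of minimizers of $\mathcal E$.

**Result 2 (Failure of the predicted overlaps).** *Assume (A1). Fix $\zeta,\tau',R$ and $\eta_0'>0$.*

*(i) If $\mathcal M_{\rm s}\ne\emptyset$ for every $\eta'\ge\eta'_0$, then $q_n\to q_{\rm RS}$ in probability for almost every $\eta'\ge\eta_0'$.*

*(ii) If $\mathcal M_{\rm s}=\emptyset$ at $\eta_0'$, then $\liminf_n\mathbb E q_n<q_{\rm RS}$ on a set of values $\eta'>\eta_0'$ of positive Lebesgue measure.*

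In other words, the RS length of the estimator is correct for almost all penalties above $\eta'_0$ if and only if stability holds for all of them.

## 3. Application to selected regression models

Put $\mathcal R=u^2\partial_y^2\ell/(1+u^2\partial_y^2\ell)$, evaluated at $\xi$. When $\xi$ is absolutely continuous and $v>0$, integration by parts turns (RS2) into

$$
\mathbb E\,\mathcal R+\lambda u^2=\zeta .
\tag{3}
$$

### 3.1 Log-concave models

If $\ell$ is convex in $y$, then $\xi$ is Lipschitz in $x$ and $0\le\mathcal R<1$. By (3),

$$
\zeta\Gamma=\mathbb E\,\mathcal R^2\le\mathbb E\,\mathcal R\le\zeta .
$$

Every solution of (RS1) and (RS2) is therefore stable. This recovers the Logit model with either penalty. No convexity in the nuisance parameters is needed, so it also covers, for example, the Gaussian linear model with unknown variance.

### 3.2 The Student regression model

Let $T=\mathbf X\cdot\beta_0+\sigma_0\varepsilon$, where $\varepsilon$ has a Student distribution with $k>0$ degrees of freedom. Take $\tau'=0$ and $\sigma_0\in\Sigma=[\sigma_-,\sigma_+]\subset(0,\infty)$. Up to a constant,

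$$
\ell=\frac{k+1}{2}\log(1+z^2)+\log\sigma,\qquad z=\frac{T-y}{\sigma\sqrt k},
$$

and (A1) holds with $Y(T)=1+\log(1+T^2)$. The curvature is

$$
\partial_y^2\ell=a\,\frac{1-z^2}{(1+z^2)^2},\qquad a=\frac{k+1}{k\sigma^2},
$$

with range $[-a/8,a]$. Both regimes of Result 1 occur.

**Small $\zeta$.** Fix $\eta'\geq 0$ and $R>S$, and let $\zeta\to0$. The loss is Lipschitz in $y$, so by (RS1) the energy $\mathcal E$ tends uniformly to the expected loss. Its minimizers therefore tend to $(S,0,\sigma_0)$.

Equation (RS1) reads $u^4\,\mathbb E[\partial_y\ell(T,\xi,\sigma)^2]=\zeta v^2$, and the expectation tends to a positive Fisher information. Hence $u^4=O(\zeta v^2)$, the map $x\mapsto\xi$ is smooth, and $\Gamma=O(v^2)\to0$. The RS description is correct for small $\zeta$.

**Large $\zeta$.** Suppose that a solution of (RS1) and (RS2) with $v>0$ is stable. Then $x\mapsto\xi$ is continuous. It is also onto $\mathbb R$, because $x=\xi+u^2\partial_y\ell(T,\xi,\sigma)$.

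The second order condition at $\xi$ now gives $1+u^2\partial_y^2\ell\ge0$ everywhere, that is, $u^2a\le8$. Hence $\mathcal R\le8/9$, and (3) yields $\zeta\le8/9+8\zeta\eta'\sigma_+^2$. It follows that **every such solution is unstable when**

$$
\zeta\,(1-8\eta'\sigma_+^2)>\frac89 .
\tag{4}
$$

For $\eta'>0$ and large $R$, Lemma A shows that all minimizers of $\mathcal E$ have $v>0$ and solve (RS1) and (RS2). Under (4), Results 1(ii) and 2(ii) therefore apply. This gives a smooth, correctly specified GLM in which the RS prediction for the overlaps is false.

## 4. Discussion and conclusion

Under (A1) and (A2), the RS description of the covariantly penalized estimator is valid exactly when the replicon inequality holds. The test requires one additional expectation, (2), once the equations have been solved.

The mechanism of failure is as follows. At the RS state, the random matrix equation for the trace of the inverse Hessian can have two roots. The actual Hessian always selects the smaller one. In the unstable region the RS susceptibility lies strictly above that root, and the Hessian determinant is exponentially smaller than the RS equations require. The probability that a stationary point with the cavity law exists is then exponentially small, with the explicit exponent (10) below.

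The results have limits. They do not identify the true limit in the unstable region. Result 2 concerns the solution that minimizes the RS energy; for other solutions we exclude the cavity law, but not an accidental agreement of the overlaps. Finally, (A1) excludes kinks and unbounded curvature. In particular it excludes the Weibull model of [1], whose objective is convex after reparametrization.

## Appendix A. The RS energy

Throughout the appendices, $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Constants $C$ do not depend on $n$.

**Lemma A.**

1. *For $v>0$, the function $\mathcal F(\theta,\cdot)$ is concave. Equation (RS1) has at most one solution $u$, and at this solution $\mathcal E(\theta)=\mathbb E\ell(T,\xi,\sigma)+\frac\lambda2(w^2+v^2)$.*
2. *The function $\mathcal E$ is lower semicontinuous. At each of its minimizers with $v>0$, (RS1) has a solution.*
3. *A minimizer with $w^2+v^2<R^2$ has $v>0$, unless $\partial_y\ell(T,wZ,\sigma)=0$ almost surely. If $v>0$, it solves (RS2) and (RS3). It also solves (RS4) if $\sigma$ is interior to $\Sigma$.*

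*Proof.* Write $\xi_r$ for $\xi$ when $u^{-2}=r$. Comparison with $y=x$, and the first order condition, give

$$
(\xi_r-x)^2\le\frac2r\big(\ell(T,x,\sigma)-\inf\ell\big),\qquad \partial_y\ell(T,\xi_r,\sigma)=r(x-\xi_r).
\tag{5}
$$

For $v>0$ the minimizer $\xi_r$ is almost surely unique. The envelope theorem and dominated convergence show that $\mathcal F$ is $C^1$ there, with

$$
\partial_r\mathcal F=\tfrac12\big(\mathbb E(\xi_r-x)^2-\zeta v^2\big).
$$

*Part 1.* As a function of $r$, $\mathcal F$ is an average of infima of affine functions, so it is concave. The distance $|\xi_r-x|$ is nonincreasing in $r$. If two values of $r$ solved (RS1), the two distances would agree almost surely. Uniqueness would make the two minimizers equal, and (5) would force $\xi_r=x$. This contradicts $v>0$. The formula for $\mathcal E$ follows by substituting (RS1) into $\mathcal F$.

*Part 2.* The function $\mathcal E$ is a supremum of continuous functions. Directly from its definition, every random variable $\Xi$ with $\|\Xi-x\|_2\le\sqrt\zeta\,v$ satisfies

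$$
\mathcal E(\theta)\le\mathbb E\ell(T,\Xi,\sigma)+\tfrac\lambda2(w^2+v^2).
\tag{6}
$$

Suppose that a minimizer has $v>0$ and that (RS1) has no solution. Since $\mathcal F\to-\infty$ as $r\to\infty$, we have $\|\xi_r-x\|_2<\sqrt\zeta\,v$ for every $r$. Let $r\downarrow0$. By (5), $\|\partial_y\ell(T,\xi_r,\sigma)\|_2\to0$. Also

$$
\mathbb E\ell(T,\xi_r,\sigma)+\tfrac\lambda2(w^2+v^2)\le\mathcal E(\theta)+\tfrac12 r\zeta v^2 .
$$

If $\lambda>0$, apply (6) at $((1-\epsilon)w,(1-\epsilon)v,\sigma)$ with $\Xi=(1-\epsilon)\xi_r$. In the limit $r\downarrow0$, the loss increases by at most $C\epsilon^2$, whereas the penalty decreases to first order in $\epsilon$. This contradicts minimality.

In the other case of (A2), Fatou's lemma shows that $\xi_r$ almost surely has a finite limit point. Such a point minimizes $\ell(T,\cdot,\sigma)$, so it is a function $y^\circ(T)$. Fatou's lemma then gives $v^2\le\mathbb E(y^\circ(T)-x)^2\le\zeta v^2$, which contradicts $\zeta<1$.

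*Part 3.* At $v=0$, monotone convergence gives $\mathcal E=\mathbb E\ell(T,wZ,\sigma)+\lambda w^2/2$. Suppose that $g_0=\partial_y\ell(T,wZ,\sigma)$ is not almost surely zero. Then (6), with $\Xi=x-\sqrt\zeta\,v g_0/\|g_0\|_2$, shows that a small $v>0$ lowers $\mathcal E$ by at least $\sqrt\zeta\,v\|g_0\|_2-Cv^2$.

At a minimizer with $v>0$, the maximizing $r$ is unique. Danskin's theorem gives $\nabla\mathcal E=\nabla_\theta\mathcal F$. By (5), the vanishing of its $v$, $w$ and $\sigma$ components is (RS2), (RS3) and (RS4), respectively. ∎

The claim about $R$ in Section 2.2 follows by comparison with $\beta=0$. For $\eta'>0$, both $L_n$ and $\mathcal E$ are at least $\inf\ell$ plus the oracle penalty. For $\tau'>0$ and $\zeta<1$, use the smallest singular value of the design matrix for $L_n$, and the bound $\|\xi\|_2\ge(1-\sqrt\zeta)\sqrt{w^2+v^2}$ for $\mathcal E$.

## Appendix B. The problem at fixed overlaps

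In Appendices B–D we fix $\theta$ with $v>0$, and set

$$
f(\omega,y)=\ell(T,wZ+vy,\sigma),\qquad t=u^2/v^2,\qquad F=F(\omega,Q)=(\xi-wZ)/v .
$$

Then $F$ minimizes $f(\omega,y)+(y-Q)^2/(2t)$ over $y$. Primes denote derivatives in the second argument.

For $y\in\mathbb R^n$, let $\nu_y$ be the empirical law of the pairs $(\omega_i,y_i)$. The minimum of $L_n$ at fixed $\theta$ is

$$
e_n(\theta)=\min_{|b|=1}\nu_{Gb}(f)+\tfrac\lambda2(w^2+v^2).
$$

We use Gordon's min-max inequality [22]. Let $\mathbf Q\sim\mathcal N(0,I_n)$ and $\mathbf Q'\sim\mathcal N(0,I_m)$ be independent. For compact $\mathcal S\subset\mathbb R^n$ and real $a$, it states that

$$
\mathbb P\Big(\min_{|b|=1,\,y\in\mathcal S}\,\max_{|z|=1}z\cdot(Gb-y)<a\Big)
\le2\,\mathbb P\Big(\min_{|b|=1,\,y\in\mathcal S}\,\max_{|z|=1}\{z\cdot(\mathbf Q-y)+\mathbf Q'\cdot b\}\le a\Big).
$$

Let $a\downarrow0$ and exhaust by compact sets. For every closed $\mathcal S$ we obtain

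$$
\mathbb P(\exists\,|b|=1:\ Gb\in\mathcal S)\le2\,\mathbb P(\exists\,y\in\mathcal S:\ |y-\mathbf Q|\le|\mathbf Q'|).
\tag{7}
$$

By conditioning, $\mathcal S$ may depend on the $\omega_i$.

**Lemma B1 (Lower bound).** *For every $\delta>0$, w.h.p. $e_n(\theta)\ge\mathcal E(\theta)-\delta$.*

*Proof.* If $|y-\mathbf Q|\le|\mathbf Q'|$, then for any $t>0$,

$$
\nu_y(f)\ge\frac1n\sum_i\min_{y'}\Big\{f(\omega_i,y')+\frac{(y'-Q_i)^2}{2t}\Big\}-\frac{|\mathbf Q'|^2}{2tn}.
$$

The right side tends in probability to $\mathcal F(\theta,u^{-2})-\frac\lambda2(w^2+v^2)$. Choose $u$ nearly optimal, and apply (7) to a sublevel set of $y\mapsto\nu_y(f)$. ∎

From now until the end of Appendix D, assume (RS1). It reads

$$
\mathbb E(F-Q)^2=\zeta .
$$

Let $\nu$ be the law of $(\omega,F)$. By Lemma A, $\mathcal E(\theta)=\nu(f)+\frac\lambda2(w^2+v^2)$. With $W=Y(T)+Z^2+y^2$, define

$$
\mathsf d_2(\nu',\nu)=\mathsf d(\nu',\nu)+|\nu'(W)-\nu(W)| .
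$$

Convergence in $\mathsf d_2$ implies convergence of the integral of every continuous function bounded by a multiple of $W$. This includes $f$ and $yf'$.

**Lemma B2 (Rigidity).** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds w.h.p. Every unit vector $b$ with either $\nu_{Gb}(f)\le\nu(f)+\delta$ or $\mathsf d(\nu_{Gb},\nu)\le\delta$ satisfies $\mathsf d_2(\nu_{Gb},\nu)<\epsilon$.*

*Proof.* We first prove a deterministic statement. Let $\pi_j$ be laws of $(\omega,Q,y)$ with the following properties:

- their $(\omega,Q)$-marginals tend to the true law, weakly and together with the mean of $Y(T)+Z^2+Q^2$;
- $\limsup_j\pi_j((y-Q)^2)\le\zeta$;
- either $\limsup_j\pi_j(f)\le\nu(f)$, or their $(\omega,y)$-marginals tend weakly to $\nu$.

This sequence is tight. Since $f$ is continuous and bounded below, every weak limit point $\pi$ satisfies $\pi(f)\le\nu(f)$ and $\pi((y-Q)^2)\le\zeta$. Therefore

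$$
\pi\Big(f+\frac{(y-Q)^2}{2t}\Big)\le\nu(f)+\frac{\zeta}{2t}=\mathbb E\min_{y'}\Big\{f(\omega,y')+\frac{(y'-Q)^2}{2t}\Big\}.
$$

Uniqueness of the minimizer forces $y=F(\omega,Q)$ almost surely under $\pi$. Consequently $\pi((y-Q)^2)=\zeta$, so $(y-Q)^2$ is uniformly integrable along the sequence. The same is then true of $y^2$, and the $(\omega,y)$-marginals tend to $\nu$ in $\mathsf d_2$.

Now let $\mathcal S$ be the closed set of $y$ that satisfy one of the two hypotheses of the lemma and have $\mathsf d_2(\nu_y,\nu)\ge\epsilon$. Apply the deterministic statement to the empirical laws of $(\omega_i,Q_i,y_i)$. Together with the law of large numbers, it shows that for small $\delta$, w.h.p. no $y\in\mathcal S$ has $|y-\mathbf Q|\le|\mathbf Q'|$. Conclude with (7). ∎

## Appendix C. Stable solutions are realized

**Proposition C.** *If $\Gamma\le1$, then for every $\epsilon>0$ there is w.h.p. a unit vector $b$ with $\mathsf d_2(\nu_{Gb},\nu)<\epsilon$. Consequently $e_n(\theta)\to\mathcal E(\theta)$ in probability.*

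*Proof.* The function $U_0=(F-Q)/\sqrt\zeta$ satisfies $\mathbb EU_0^2=1$ and $\mathbb E(U_0')^2=\Gamma\le1$. Adding a small constant of suitable sign increases its norm strictly and leaves its derivative unchanged. Approximate the resulting function in the Gaussian Sobolev norm, and normalize.

This produces a bounded Lipschitz function $U(\omega,Q)$, smooth in $Q$ and arbitrarily close to $U_0$ in $L^2$, with

$$
\mathbb EU^2=1,\qquad \mathbb E(U')^2<1 .
$$

Start from a fixed unit vector $b^0$ and $x^0=Gb^0$. Applying $U$ coordinatewise with parameters $\omega_i$, iterate

$$
b^{j+1}=\frac{G^\top U(x^j)}{n\sqrt\zeta}-\frac{\mathbb EU'}{\sqrt\zeta}\,b^j,
\qquad
x^{j+1}=Gb^{j+1}-\sqrt\zeta\,U(x^j).
$$

This is an AMP iteration with Lipschitz nonlinearities. We use its state evolution [23, Theorem 1 and Corollary 2], conditionally on the $\omega_i$. In the present case it says the following, with convergence in probability for each fixed $j\ge1$:

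- $|b^j|\to1$.
- The empirical law of $(\omega_i,x_i^{j-1},x_i^j)$ tends to that of $(\omega,Q_{j-1},Q_j)$, weakly and together with the second moments of the last two coordinates.
- The pair $(Q_{j-1},Q_j)$ is independent of $\omega$ and is Gaussian, with standard marginals and correlation $\rho_j$.

The correlations satisfy $\rho_1=0$ and

$$
\rho_{j+1}=\mathcal K(\rho_j):=\mathbb E[U(\omega,Q_{j-1})U(\omega,Q_j)].
$$

By the Hermite expansion, $\mathcal K$ is a power series with nonnegative coefficients. Moreover $\mathcal K(1)=1$ and $\mathcal K'(1)=\mathbb E(U')^2<1$. Convexity gives $1-\rho_{j+1}\le\mathcal K'(1)(1-\rho_j)$, so $\rho_j\to1$.

The coordinates of $Gb^j$ have the limiting law of $Q_j+\sqrt\zeta\,U(\omega,Q_{j-1})$. For $U$ close to $U_0$ and $j$ large, this variable is close in $L^2$ to $F(\omega,Q_{j-1})$. Thus $b=b^j/|b^j|$ has the required property. The last assertion follows from Lemma B1. ∎

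## Appendix D. Unstable solutions are not realized

Assume that $\Gamma>1$. Define

$$
c=f''(\omega,F),\qquad \mu=-\mathbb E[Ff'(\omega,F)],\qquad
\mathcal V(b)=\frac1nG^\top f'(Gb)+\mu b ,
$$

where $f'(Gb)$ has coordinates $f'(\omega_i,(Gb)_i)$. The zeros of $\mathcal V$ on the unit sphere are the stationary points of $b\mapsto\nu_{Gb}(f)$ with Lagrange multiplier $\mu$.

We shall integrate a narrow Gaussian function of $\mathcal V(b)$ over the vectors $b$ whose empirical law is close to $\nu$. A single approximate zero will be seen to contribute exponentially more than the expectation of the whole integral.

### D.1 The two roots

The first order condition for $F$ is

$$
Q=F+tf'(\omega,F).
\tag{8}
$$

A monotone function is differentiable almost everywhere. Differentiating (8) therefore gives $1+tc>0$ and $F'=1/(1+tc)$ almost surely.

By (5), $F$ grows at most linearly in $Q$. Gaussian integration by parts against the positive measure $dF$ gives

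$$
\mathbb E[QF]=\mathbb E\frac1{1+tc}+J .
$$

Here $J\ge0$ is the contribution of the singular part of $dF$, including jumps. It vanishes exactly when $F$ is almost surely locally absolutely continuous. In particular $1/(1+tc)$ is integrable. Since $c$ is bounded, so is $\log(1+tc)$.

For $0<s\le t$ put

$$
h(s)=\frac\zeta s-\mathbb E\frac{c}{1+sc},
\qquad
\Psi(s)=\mathbb E\log(1+sc)+\mu s-\zeta\log\frac s\zeta-\zeta .
$$

Both functions are continuous on $(0,t]$, and $\Psi'=\mu-h$ on $(0,t)$. By (8) and (RS1),

$$
t\mu=\mathbb E[F(F-Q)]=\zeta+\mathbb E[QF]-1,
\qquad\text{so}\qquad
\mu=h(t)+J/t .
\tag{9}
$$

Next, the function

$$
s^2h'(s)=\mathbb E\Big(\frac{sc}{1+sc}\Big)^2-\zeta
$$

is nondecreasing in $s$. We claim that $h(s)<\mu$ for $s$ just below $t$. If $J>0$, this follows from (9) and continuity. If $J=0$, then $h(t)=\mu$, and $s^2h'(s)$ increases to $\zeta(\Gamma-1)>0$ as $s\uparrow t$. The claim follows in this case too.

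Since $h(0+)=\infty$ and $h'$ can change sign only from negative to positive, there is $t_0\in(0,t)$ such that

$$
h(t_0)=\mu,\qquad h'<0\ \text{ on }(0,t_0],\qquad h<\mu\ \text{ on }(t_0,t).
$$

Consequently

$$
\Delta:=\Psi(t)-\Psi(t_0)=\int_{t_0}^t\big(\mu-h(s)\big)\,ds>0 .
\tag{10}
$$

This is the only place where $\Gamma>1$ is used.

**Proposition D.** *Let $\mathcal B_\delta$ be the event that some unit vector $b$ satisfies $|\mathcal V(b)|\le\delta$ and $\mathsf d(\nu_{Gb},\nu)\le\delta$. Then*

$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\frac1n\log\mathbb P(\mathcal B_\delta)\le-\Delta .
$$

The proof occupies D.2–D.4. Choose $M$ so large that the event $\mathcal G=\{\|G\|_{\rm op}\le M\sqrt n\}$ fails with probability at most $e^{-n\Delta}$. Fix $\epsilon_0\in(0,1)$. The constants $\alpha,\kappa,\epsilon,\delta$ below are chosen in that order, before $n\to\infty$.

### D.2 The determinant of the Hessian

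We use two results from random matrix theory [24].

First, let $D$ be deterministic, diagonal and uniformly bounded, with the empirical law of its entries tending to the law of $c$. Then the spectral law of $G^\top DG/n$ tends in probability to a compactly supported law $\varrho$, determined by the Marchenko–Pastur equation.

Second, the Silverstein–Choi description of the support applies. In our normalization it reads as follows. If $-1/s$ is outside the support of $c$ and $h'(s)<0$, then

$$
-h(s)\notin\operatorname{supp}\varrho,\qquad \zeta\int\frac{\varrho(dz)}{z+h(s)}=s .
$$

These conditions hold for all $s\in(0,t_0]$, because $c\ge-1/t$. As $s$ runs through this interval, $-h(s)$ covers $(-\infty,-\mu]$. Hence $\operatorname{supp}\varrho\subset(-\mu,\infty)$.

The two functions

$$
\zeta\int\log(z+h(s))\,\varrho(dz)
\qquad\text{and}\qquad
\mathbb E\log(1+sc)+sh(s)-\zeta\log(s/\zeta)-\zeta
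$$

both have derivative $sh'(s)$. Their difference tends to zero as $s\downarrow0$, so they coincide. At $s=t_0$ we obtain

$$
\zeta\int\log(z+\mu)\,\varrho(dz)=\Psi(t_0).
\tag{11}
$$

Put $k_\alpha(z)=\frac12\log((z+\mu)^2+\alpha^2)$, and choose $\alpha>0$ so that $\zeta\int k_\alpha\,d\varrho\le\Psi(t_0)+\epsilon_0$.

**Claim.** *There are $\delta_1,c_1>0$ such that the following holds on $\mathcal G$, outside an event of probability $e^{-c_1n^2}$. For every diagonal $D$ with $\|D\|_{\rm op}\le\sup|f''|$ whose entries have empirical law within $\mathsf d$-distance $\delta_1$ of that of $c$,*

$$
\operatorname{tr}k_\alpha(G^\top DG/n)\le n\big(\Psi(t_0)+4\epsilon_0\big).
\tag{12}
$$

We use the concentration method of [25]. For fixed $D$, the gradient of the left side with respect to $G$ is

$$
\frac2nDG\,k_\alpha'(G^\top DG/n).
$$

On the convex set $\mathcal G$, its Frobenius norm is bounded independently of $n$. Extend the function from $\mathcal G$ to all matrices with the same Lipschitz constant. By Gaussian concentration, the extension exceeds its median by $\epsilon_0n$ with probability at most $e^{-c_2n^2}$, for some $c_2>0$.

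For small $\delta_1$ and large $n$, the median is at most $n(\Psi(t_0)+2\epsilon_0)$, uniformly over $D$ at distance at most $2\delta_1$. Otherwise a sequence of exceptions would contradict the convergence to $\varrho$.

Finally, take a net of diagonal matrices with mesh $\delta_1$ in operator norm. It has at most $(C/\delta_1)^n$ elements. On $\mathcal G$, rounding to the net changes the trace by at most $mM^2\delta_1/\alpha$, which is below $\epsilon_0n$ for small $\delta_1$. A union bound proves the claim.

### D.3 The expectation of the integral

Let $\phi_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I_m/m)$. Define

$$
\mathcal A=\{b\in\mathbb R^m:\ \big||b|-1\big|\le\kappa,\ \mathsf d(\nu_{Gb},\nu)\le\kappa\},
\qquad
\mathcal I=\int_{\mathcal A}\phi_\epsilon(\mathcal V(b))\,db .
$$

We show that, for small $\kappa$, every fixed $\epsilon>0$ and all large $n$,

$$
\mathbb E\,\mathcal I\le\exp\{-n\Psi(t)+2\epsilon_0n\}.
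\tag{13}
$$

There are three factors to estimate. We write $o_\kappa(1)$ for a quantity that tends to zero with $\kappa$, uniformly in $n$.

*The gradient.* Fix $b$, and condition on the $\omega_i$ and on $y=Gb$. Put $g=f'(y)$. The component of $\mathcal V(b)$ orthogonal to $b$ is a centred isotropic Gaussian vector, with variance $|g|^2/n^2$ per coordinate. Hence

$$
\mathbb E[\phi_\epsilon(\mathcal V(b))\mid\omega,y]\le\Big(\frac{m}{2\pi\epsilon^2}\Big)^{1/2}\Big(\frac{2\pi|g|^2}{n^2}\Big)^{-(m-1)/2}.
$$

By (8), $\nu(f'^2)=\zeta/t^2$. Lower semicontinuity under weak convergence gives $|g|^2/n\ge\zeta/t^2-o_\kappa(1)$ whenever $b\in\mathcal A$.

*The empirical law.* For each $\omega$, the $C^1$ map $y\mapsto y+tf'(\omega,y)$ inverts $F$ on its range. By the change of variables formula, $\nu$ has a density with respect to the law of $(\omega,Q)$. At the point $(\omega,F)$ this density equals $(1+tc)e^{(F^2-Q^2)/2}$. This remains true if $F$ has jumps, in which case the density vanishes on the gaps.

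By (9) and (RS1), the corresponding relative entropy is

$$
\mathcal D=\mathbb E\log(1+tc)+\tfrac12\mathbb E(F^2-Q^2)=\mathbb E\log(1+tc)+t\mu-\zeta/2 .
$$

The Donsker–Varadhan formula supplies a bounded Lipschitz function $\chi$ with

$$
\nu(\chi)-\log\mathbb Ee^{\chi(\omega,Q)}\ge\mathcal D-\epsilon_0 .
$$

The pairs $(\omega_i,y_i)$ are independent copies of $(\omega,|b|Q)$. Chernoff's inequality for $\sum_i\chi(\omega_i,y_i)$ therefore gives, uniformly over $||b|-1|\le\kappa$,

$$
\mathbb P(\mathsf d(\nu_{Gb},\nu)\le\kappa)\le\exp\{-n(\mathcal D-\epsilon_0-o_\kappa(1))\}.
$$

*The volume.* The ball of radius $1+\kappa$ has volume at most $(2\pi e/m)^{m/2}(1+\kappa)^m$.

Multiplying the three bounds, we find

$$
\limsup_n\frac1n\log\mathbb E\,\mathcal I\le\frac\zeta2+\zeta\log\frac t\zeta-\mathcal D+\epsilon_0+o_\kappa(1)
=-\Psi(t)+\epsilon_0+o_\kappa(1).
$$

This proves (13).

### D.4 The contribution of one approximate zero

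Suppose that $\mathcal G$ and the conclusion of the claim hold, and that $b_0$ is a witness for $\mathcal B_\delta$. Put

$$
y=Gb_0,\quad D=\operatorname{diag}\big(f''(\omega_i,y_i)\big),\quad H=\frac{G^\top DG}{n}+\mu I,\quad B=(H^2+\alpha^2I)^{-1/2}.
$$

Since $f''$ is bounded and continuous, (12) applies to $D$ when $\delta$ is small. Thus

$$
\det B\ge\exp\{-n\Psi(t_0)-4\epsilon_0n\},\qquad \|B\|_{\rm op}\le1/\alpha,\qquad\|HB\|_{\rm op}\le1 .
$$

Keep the data fixed. Let $z\sim\mathcal N(0,I_m/m)$, and put $b=b_0+\epsilon Bz$ and $a=\epsilon GBz$. Then

$$
\mathcal V(b)=\mathcal V(b_0)+\epsilon HBz+\frac1nG^\top\mathbf r,
$$

where

$$
r_i=f'(\omega_i,y_i+a_i)-f'(\omega_i,y_i)-f''(\omega_i,y_i)a_i .
$$

Each row of $G$ has norm at most $M\sqrt n$. Hence each $a_i$ is centred Gaussian with standard deviation at most $C_1\epsilon$, where $C_1=2M/(\alpha\sqrt\zeta)$. Define the modulus of continuity

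$$
\varpi(\omega,y;s)=\sup_{|y'-y|\le s}|f''(\omega,y')-f''(\omega,y)| .
$$

Then $|r_i|\le|a_i|\,\varpi(\omega_i,y_i;|a_i|)$. With $N$ a standard normal variable, it follows that

$$
\frac1n\mathbb E_z|\mathbf r|^2\le\epsilon^2\nu_y(\chi_\epsilon),
\qquad
\chi_\epsilon(\omega,y)=C_1^2\,\mathbb E_N\big[N^2\varpi(\omega,y;C_1\epsilon|N|)^2\big].
$$

The functions $\chi_\epsilon$ are continuous and uniformly bounded, and they tend pointwise to zero as $\epsilon\to0$. By choosing first $\epsilon$ and then $\delta$ small, we can therefore ensure that

$$
\nu_y(\chi_\epsilon)\le\frac{\epsilon_0^2}{16M^2},\qquad
\delta\le\frac{\epsilon_0\epsilon}{2},\qquad
\delta+\frac{2(1+M)\epsilon}{\alpha}\le\kappa .
$$

By Markov's inequality, with $z$-probability at least $1/2$ we have both $|z|\le2$ and $|G^\top\mathbf r|/n\le\epsilon_0\epsilon/2$.

For these $z$ the vector $b$ belongs to $\mathcal A$. Indeed, $|b-b_0|\le2\epsilon/\alpha$ and $\mathsf d(\nu_{Gb},\nu_{Gb_0})\le M|b-b_0|$. Moreover $|\mathcal V(b)|\le\epsilon(|z|+\epsilon_0)$, so

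$$
\phi_\epsilon(\mathcal V(b))\ge\epsilon^{-m}\phi_1(z)\,e^{-3m\epsilon_0}.
$$

Changing variables with $db=\epsilon^m\det B\,dz$, we obtain

$$
\mathcal I\ge\tfrac12\det B\;e^{-3m\epsilon_0}\ge\tfrac12\exp\{-n\Psi(t_0)-(4+3\zeta)\epsilon_0n\}.
\tag{14}
$$

Markov's inequality, applied with (13) and (14), gives

$$
\mathbb P(\mathcal B_\delta)\le2e^{-n\Delta+(6+3\zeta)\epsilon_0n}+e^{-n\Delta}+e^{-c_1n^2}.
$$

Since $\epsilon_0$ was arbitrary, Proposition D follows. ∎

### D.5 The energy gap

**Corollary D.** *If $\Gamma>1$, there is $\delta>0$ such that w.h.p. $e_n(\theta)>\mathcal E(\theta)+\delta$.*

*Proof.* Choose $\delta_2>0$ with $\mathbb P(\mathcal B_{\delta_2})\to0$. A minimizer $b$ of $\nu_{Gb}(f)$ on the unit sphere satisfies the Lagrange condition

$$
\frac1nG^\top f'(Gb)+\mu_nb=0,\qquad\mu_n=-\nu_{Gb}(yf').
$$

Hence $|\mathcal V(b)|=|\mu-\mu_n|$. Choose $\epsilon\le\delta_2$ so small that $\mathsf d_2(\nu_{Gb},\nu)<\epsilon$ implies $|\mu-\mu_n|\le\delta_2$, and take $\delta$ from Lemma B2. Outside an event of vanishing probability, $e_n(\theta)\le\mathcal E(\theta)+\delta$ then implies $\mathcal B_{\delta_2}$. ∎

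## Appendix E. Proofs of the main results

### E.1 Proof of Result 1

W.h.p. we have $\|G\|_{\rm op}\le C\sqrt n$ and $n^{-1}\sum_i(Y(T_i)+Z_i^2)\le C$. On this event, (A1) shows that $L_n((w,vb),\sigma)$ is Lipschitz in $\theta\in\Theta$, with a deterministic constant that is uniform over unit vectors $b$. The same is then true of $e_n(\theta)$.

At $v=0$, the law of large numbers gives $e_n(\theta)\to\mathcal E(\theta)$. For $v>0$ we use Lemmas A and B1, Proposition C and Corollary D. Together they give two statements:

- If $\theta\in\mathcal M_{\rm s}$, then $e_n(\theta)\to e_{\rm RS}$ in probability.
- If $\theta\in\Theta\setminus\mathcal M_{\rm s}$, then w.h.p. $e_n(\theta)\ge e_{\rm RS}+\delta_\theta$ for some $\delta_\theta>0$.

In the second statement, either $\mathcal E(\theta)>e_{\rm RS}$ and Lemma B1 applies, or $\theta$ is an unstable minimizer and Corollary D applies.

The Lipschitz bound and a finite cover make the gap uniform on every compact subset of $\Theta$ disjoint from $\mathcal M_{\rm s}$. Taking this subset to be $\Theta$ proves (ii).

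For (i), take the subset $\{\theta:\operatorname{dist}(\theta,\mathcal M_{\rm s})\ge\epsilon\}$. Since $e_n\le e_{\rm RS}+o_P(1)$, this gives $\operatorname{dist}(\theta_n,\mathcal M_{\rm s})\to0$. Lemma B1 and a finite cover of $\Theta$ give $e_n\ge e_{\rm RS}-o_P(1)$.

Now suppose that $\mathcal M_{\rm s}=\{\theta_\star\}$ with $v_\star>0$, and write $\hat\beta_n=(SK_n,V_n\hat b)$. By the Lipschitz bound, $\hat b$ is optimal up to $o_P(1)$ for the problem at $\theta_\star$. Lemma B2 gives $\nu_{G\hat b}\to\nu$. Since

$$
\mathbf X_i\cdot\hat\beta_n=SK_nZ_i+V_n(G\hat b)_i,
$$

this is the stated convergence to the cavity law.

For (iii), the stable case is Proposition C with $\beta=(w,vb)$. In the unstable case, a $\delta$-realization has a direction $b$ with $\mathsf d(\nu_{Gb},\nu)\le C\delta$, on the high probability event above. By Lemma B2, $\nu_{Gb}(f)$ is then as close to $\nu(f)$ as we wish when $\delta$ is small. This contradicts Corollary D. ∎

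### E.2 Proof of Result 2

Regard $e_n$ and $e_{\rm RS}$ as functions of $\lambda=\zeta\eta'$. Both are minima of affine functions, so they are concave. At points of differentiability their derivatives are $q_n/2$ and $q_{\rm RS}/2$. This also proves that $q_{\rm RS}$ is well defined outside a countable set. Part (i) now follows from Result 1(i).

For (ii), put $\lambda_0=\zeta\eta_0'$. Result 1(ii) gives $\delta>0$ such that w.h.p.

$$
e_n(\lambda_0)\ge e_{\rm RS}(\lambda_0)+\delta .
$$

Let $e_\infty=\min_\sigma\mathbb E\ell(T,0,\sigma)$. As $\lambda\to\infty$, the minimizers of $\mathcal E$ have $(w,v)\to0$. By lower semicontinuity of the unpenalized RS energy, there is $\lambda_1>\lambda_0$ with $e_{\rm RS}(\lambda_1)\ge e_\infty-\delta/4$. Comparison with $\beta=0$ gives $e_n(\lambda_1)\le e_\infty+\delta/4$ w.h.p.

It follows that w.h.p.

$$
\frac12\int_{\lambda_0}^{\lambda_1}(q_{\rm RS}-q_n)\,d\lambda
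=\big[e_{\rm RS}(\lambda_1)-e_n(\lambda_1)\big]+\big[e_n(\lambda_0)-e_{\rm RS}(\lambda_0)\big]\ge\frac\delta2 .
$$

Both $q_n$ and $q_{\rm RS}$ lie in $[0,R^2]$. Taking expectations and using Fatou's lemma, we obtain

$$
\int_{\lambda_0}^{\lambda_1}\big(q_{\rm RS}-\liminf_n\mathbb Eq_n\big)\,d\lambda\ge\delta .
$$

The integrand is therefore positive on a set of positive measure. ∎
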